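# Learning Power Determines Expressive Power for Tame Query Languages

Claude

*Autonomous unpublished manuscript*

**Abstract**

A query inference machine learns a computable set by asking questions about it in a logical language. We determine when a tame language $K$ lets a machine learn everything that another language $L$ does. The tame languages include Presburger arithmetic, its extensions by powers or by exponentiation, and every decidable language considered by Gasarch and Hird. The language $L$ may consist of $<$ and any finitely many computable relations and functions. We prove that $QEX[L]\subseteq QEX[K]$ if and only if every query over $L$ is equivalent to a query over $K$. If this fails, some class is learned over $L$ with no mindchange, but is not learned over $K$ by any finite team, even behaviorally and with any fixed number of errors. The same holds when $K$ is Büchi arithmetic and $L$ defines addition. For example, a computable relation is useless to a Presburger learner exactly when it is semilinear.

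## 1 Introduction

Gasarch and Smith [12] introduced machines that learn a computable set by asking questions about it in a language $L$. The collection of classes that can be learned in the limit in this way is written $QEX[L]$. The choice of $L$ raises two questions.

1. Which languages suffice to learn $COMP$, the class of all computable sets? The language $[+,\times]$ does, while $[S,<]$ and $[+,<]$ do not [11, 12]. Gasarch and Hird [9] showed that no language with a suitable reduction to $[S,<]^2$ does. This includes $[+,<,\mathrm{POW}_b]$.

2. When does one language learn everything that another does? If the queries over $L$ can be rewritten over $K$, then $QEX[L]\subseteq QEX[K]$. Particular languages have been compared, notably successor, order and addition [12, 19], but we know of no general converse. The reductions of [9] do not supply one, since they concern only the subsets of one sparse set, where different languages become alike.

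A converse is not obvious. A learner asks infinitely many questions and only has to be right in the limit, so it might manage without a query that it cannot express. If the missing relation is computable, the learner can even evaluate it unaided. For undecidable languages the converse is false (Note 9.6).

This paper proves the converse for a broad class of decidable languages, which we call *tame*. Write $L\sqsubseteq K$ if every symbol of $L$ is definable in $K$, and $K$ is second order if $L$ is. All our languages contain $<$ and have finitely many relation and function symbols, all computable. The results are as follows.

1. The general theorem (Theorem 6.3). If $K$ is tame and $L$ is arbitrary, then the following are equivalent.

   (a) $L\sqsubseteq K$.

   (b) $QEX[L]\subseteq QEX[K]$.

   (c) $QEX_0[L]\subseteq\bigcup_{a,d}[1,d]QBC^a[K]$.

2. Its scope.

   (a) Every decidable language $[S,<,P_1,\ldots,P_m]$ or $[S,<,P_1,\ldots,P_m]^2$ with unary $P_l$ is tame. So are $[+,<]$, $[+,<,\mathrm{POW}_b]$, $[+,<,b^x]$ and $[+,<,x!]$ (Theorem 7.5).

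   (b) Büchi arithmetic $[+,<,V_b]$ is not tame, but the equivalence holds for it whenever $L$ defines addition (Theorem 8.1).

3. Applications (Section 9).

   (a) Semilinear, $b$-recognizable and ultimately periodic sets are each characterized by being useless to a learner.

   (b) $QEX[+,<,\mathrm{POW}_a]\subseteq QEX[+,<,\mathrm{POW}_b]$ iff $a$ and $b$ have a common power.

   (c) $QEX[+,<]$ and $QEX[S,<]^2$ are incomparable, although the first language reduces to the second.

Here is the idea. If $K$ cannot define a relation $R$, then there are tuples inside and outside $R$ that $K$ can hardly tell apart. We use such tuples to write a program for the target set into the set itself. The difficulty is that the location of these tuples may carry noncomputable information, which the queries would reveal. We therefore hide them among decoys that run through all possible types in a definable order, and prove that the resulting set has a computable theory.

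Several tools come from earlier work. Self-describing classes are standard in inductive inference [5, 12]. Eliminating the largest argument of a fast-growing function first is Semenov's method [16]. Building definable types one formula at a time is familiar from models of arithmetic [8]. Lemma 5.3 is a relative of the collapse theorems for embedded finite models [1]. Soprunov [17, 18] has studied decidable expansions of $(\mathsf N,<)$ and a different rank on their definable trees.

## 2 Definitions

### 2.1 Query Languages

**Definition 2.1** A *query language* is given by a finite list of computable relations and functions on $\mathsf N$ that includes $<$. Formulas may also use equality, numerals, and membership in set variables. A superscript 2 means that set variables may be quantified, and the language is then *second order*. A *query* is a formula whose only free variable is the set variable $X$.

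A language is *decidable* if its set of true sentences is. A relation is *definable* in it if some formula without free set variables defines the relation. A function is definable if its graph is.

**Notation 2.2** Let $b\ge2$. As in [9], $S$ is successor, and $\mathrm{POW}_b$, $\mathrm{POLY}_b$, FAC are the sets of numbers $b^n$, $n^b$, $n!$. EVEN is the set of even numbers. $V_b(x)$ is the largest power of $b$ dividing $x$, with $V_b(0)=1$.

**Convention 2.3** Tuples of a given length are ordered first by largest entry and then lexicographically. This order has type $\omega$ and is definable from $<$. The word "least" refers to it. For a number $n$, the expression $\bar x\le n$ means that all entries of $\bar x$ are at most $n$. Two sets of tuples *agree up to $n$* if they contain the same tuples $\bar x\le n$.

### 2.2 Inductive Inference

Let $\varphi_e$ be the partial function computed by program $e$. A *query inference machine* (QIM) over $L$ runs forever. It asks queries over $L$ about an unknown computable set $A$, receives the correct answers, and occasionally outputs a program. Its *guess at step $t$* is the last program output by then.

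1. The machine *$EX$-infers* $A$ if its guesses converge to a program for $A$. It *$EX_n$-infers* $A$ if, in addition, its guess changes at most $n$ times.

2. Let $a\in\mathsf N$. The machine *$BC^a$-infers* $A$ if, at almost every step, its guess is wrong or undefined on at most $a$ inputs. We write $BC$ for $BC^0$.

$QEX[L]$ consists of the classes all of whose members are $EX$-inferred by one QIM over $L$. The collections $QEX_n[L]$ and $QBC[L]$ are defined likewise. A class is in $[1,d]QBC^a[L]$ if there are $d$ QIMs such that each member is $BC^a$-inferred by at least one of them. Omitting the $Q$ gives the passive notions, in which the machine only sees $A(0),A(1),\ldots$.

### 2.3 Tame Query Languages

Give the subsets of a countable set the product topology. For a closed family $\mathcal F$, let $\mathcal F^0=\mathcal F$, and let $\mathcal F^{p+1}$ be the set of non-isolated points of $\mathcal F^p$.

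**Definition 2.4** The *rank* of a family with closure $\mathcal F$ is the least $r\in\mathsf N$ with $\mathcal F^r=\emptyset$, and is $\infty$ if there is none. The rank of a formula $\phi(\bar x;\bar z)$ without free set variables is the rank of the family of sets
$$\phi(\cdot\,;\bar z)=\{\bar x:\phi(\bar x;\bar z)\}.$$
A language has *finite rank* if each such formula has.

For example, $x<z$ has rank 2. The closure consists of the finite initial segments, which are isolated, and their limit $\mathsf N$.

**Definition 2.5** A language is *tame* if it is decidable and either

1. it is first order and has finite rank, or
2. it is $[S,<,P_1,\ldots,P_m]^2$ with $m\ge0$ and all $P_l$ unary.

Languages of the second kind also have finite rank. This is Lemma 7.2, whose proof is independent of Sections 3–6.

### 2.4 Codes

We want sets that carry a sequence $Z$ of bits. Queries over $K$ should be worth no more than reading $Z$ bit by bit, while queries over $L$ see the whole tail of $Z$.

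**Definition 2.6** An *$(L,K)$-code* is a map $\Phi$ from $\{0,1\}^\omega$ to the subsets of $\mathsf N$ with these properties.

1. (*Simulation.*) One algorithm, given a query $\psi$ over $K$ and any oracle $Z$, decides $\psi(\Phi(Z))$.

2. (*Reading.*) From $e$ one can compute a query $\rho_e$ over $L$ such that, for all $Z$, $\rho_e(\Phi(Z))$ holds iff $10^e1$ occurs infinitely often in $Z$.

## 3 An $(L,K)$-Code Exists $\Rightarrow QEX_0[L]-\bigcup_{a,d}[1,d]QBC^a[K]\neq\emptyset$

**Theorem 3.1** *If there is an $(L,K)$-code, then some class lies in $QEX_0[L]$ and in no $[1,d]QBC^a[K]$.*

**Proof:** Let $\mathcal S$ consist of the sets $A=\Phi(Z)$ such that some $\rho_e(A)$ holds and the least such $e$ is a program for $A$. A QIM can ask $\rho_0,\rho_1,\ldots$ and output the first $e$ that is answered yes. Hence $\mathcal S\in QEX_0[L]$.

Let $W_e=\{0^j1:j\ge e\}$. A *cone* is a set $\sigma W_e^\omega$ with $\sigma\in\{0,1\}^*$. As $Z$ ranges over this cone, the set of $j$ for which $10^j1$ occurs infinitely often ranges over all subsets of $\{e,e+1,\ldots\}$. By the reading condition, $\Phi(Z)$ determines that set. Therefore

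$$\Phi\text{ takes uncountably many values on every cone.}\tag{1}$$

Fix $a$ and QIMs $M_1,\ldots,M_d$ over $K$. A cone *defeats* $M$ if $M$ does not $BC^a$-infer $\Phi(Z)$ for any $Z$ in the cone. Choose, noneffectively, a cone $\sigma_0W_{e_0}^\omega$ that defeats as many of the machines as possible. Call the others *live*. No cone inside this one defeats a live machine.

By the simulation condition, an oracle for $Z$ lets us compute $\Phi(Z)$ and run $M$ on it. Say that a string $\tau$ *refutes $M$ after step $s$* if there are $t\ge s$ and $a+1$ distinct numbers such that the following hold.

- With only the bits of $\tau$ as oracle, the simulation produces the guess $p$ of $M$ at step $t$, and decides which of these numbers are in $\Phi(Z)$.
- $\varphi_p$ halts with the wrong answer on each of these numbers.

This condition is computably enumerable.

Let $e\ge e_0$, let $\sigma\in\sigma_0W_e^*$, and let $M$ be live. We claim that, for every $s$, some $\tau\in\sigma W_e^*$ refutes $M$ after step $s$. Indeed, $M$ infers $\Phi(Z)$ for some $Z\in\sigma W_e^\omega$. At some step $t\ge s$ its guess $p$ is correct on all but at most $a$ inputs. Choose $\sigma'\in\sigma W_e^*$ to be a prefix of $Z$ that determines this guess. By (1), there is $Z'\in\sigma'W_e^\omega$ such that $\Phi(Z')$ differs from $\Phi(Z)$ infinitely often. A long enough prefix of $Z'$ serves as $\tau$.

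CONSTRUCTION (with parameter $e\ge e_0$)

Start with $\sigma_0$.

*Stage $s$:* For each live machine in turn, search for a member of $W_e^*$ whose addition makes the current string refute that machine after step $s$, and append it. Then append $0^e1$.

END OF CONSTRUCTION

By the claim, every search ends. The limit $Z_e$ is computable uniformly in $e$, and so is $\Phi(Z_e)$. The recursion theorem gives arbitrarily large fixed points, so some $e\ge e_0$ is a program for $\Phi(Z_e)$. This $e$ is the least $j$ such that $10^j1$ occurs infinitely often in $Z_e$. Hence $\Phi(Z_e)\in\mathcal S$.

Each live machine has a guess with more than $a$ errors at infinitely many steps. The other machines fail because $Z_e\in\sigma_0W_{e_0}^\omega$. ▮

## 4 Consequences of Finite Rank

In this section $K$ is decidable and has finite rank. Formulas are over $K$ and have no free set variables.

### 4.1 Critical Points

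The next lemma says that a parameter $\bar z$ supplies new information at only boundedly many places. Between two of them it behaves like a small parameter.

**Lemma 4.1** *From $\phi(\bar x;\bar z)$ one can effectively find a formula $\phi^*(\bar x;\bar u)$, a number $r$, and definable functions*
$$0=f_1(\bar z)\le\cdots\le f_r(\bar z),\qquad \bar u_1(\bar z),\ldots,\bar u_r(\bar z),\qquad g:\mathsf N\to\mathsf N$$
*such that the following hold, where $f_{r+1}=\infty$ and $1\le l\le r$.*

1. *The sets $\phi^*(\cdot\,;\bar u)$ are exactly the members of the closure of the family of sets $\phi(\cdot\,;\bar z)$.*
2. *If $\bar x<f_{l+1}(\bar z)$, then $\phi(\bar x;\bar z)$ iff $\phi^*(\bar x;\bar u_l(\bar z))$.*
3. *$\bar u_l(\bar z)\le g(f_l(\bar z))$.*

**Proof:** Write $A_{\bar z}=\phi(\cdot\,;\bar z)$ and let $\mathcal F$ be the closure. Define two relations.

- $T_p(\bar z,n)$: some member of $\mathcal F^p$ agrees with $A_{\bar z}$ up to $n$.
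- $U_p(\bar z,n,m)$: two distinct members of $\mathcal F^p$ agree with $A_{\bar z}$ up to $n$ and with each other up to $m$.

These are definable, by induction on $p$. The relation $T_0$ always holds. Members of $\mathcal F$ are limits of sets $A_{\bar z}$. So $U_p(\bar z,n,m)$ holds iff there are $m'\ge\max(m,n)$ and $\bar z',\bar z''$ with $T_p(\bar z',m')$ and $T_p(\bar z'',m')$ such that $A_{\bar z'},A_{\bar z''}$ agree with $A_{\bar z}$ up to $n$, and with each other up to $m$ but not up to $m'$. By compactness, $T_{p+1}(\bar z,n)$ holds iff infinitely many members of $\mathcal F^p$ agree with $A_{\bar z}$ up to $n$. This is equivalent to $(\forall m)U_p(\bar z,n,m)$.

Since $K$ is decidable, we can find the rank $r$ as the least $p$ for which $T_p$ is empty.

Let $\bar u=(p,\bar z,n)$. Suppose that $p<r$, $T_p(\bar z,n)$ holds and $U_p(\bar z,n,n)$ fails. Then exactly one $B\in\mathcal F^p$ agrees with $A_{\bar z}$ up to $n$. We have $\bar x\in B$ iff there are $\bar z'$ and $m\ge\max(n,\bar x)$ such that $T_p(\bar z',m)$ holds, $A_{\bar z'}$ agrees with $A_{\bar z}$ up to $n$, and $\bar x\in A_{\bar z'}$. Let $\phi^*(\cdot\,;\bar u)$ be $B$ in this case and $A_{\bar z}$ otherwise. Every member of $\mathcal F$ is isolated in some $\mathcal F^p$, so part 1 holds.

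Fix $\bar z$. The largest $p$ with $T_p(\bar z,n)$ is a nonincreasing function of $n$. It divides $\mathsf N$ into at most $r$ intervals on which it is constant. Let $f_1(\bar z)\le\cdots\le f_r(\bar z)$ be their left endpoints, with 0 repeated if necessary. Let $\bar u_l(\bar z)$ be the least $\bar u$ such that $\phi^*(\cdot\,;\bar u)$ agrees with $A_{\bar z}$ up to every $n<f_{l+1}(\bar z)$. These functions are definable, and part 2 holds.

For part 3, fix $b$. We show that only finitely many tuples $\bar u_l(\bar z)$ arise with $f_l(\bar z)\le b$. If $f_{l+1}(\bar z)=0$, the tuple is the least one. Otherwise let $p$ be the constant value on $[f_l(\bar z),f_{l+1}(\bar z))$. Some $B\in\mathcal F^p$ agrees with $A_{\bar z}$ up to every $n$ in this interval. (If the interval is infinite, then $A_{\bar z}$ itself lies in the closed set $\mathcal F^p$.) This $B$ agrees up to $b$ with no member of $\mathcal F^{p+1}$. The members of $\mathcal F^p$ with this property form a compact set without accumulation points, so there are finitely many. This proves the assertion.

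Let $g(b)$ be the largest entry of any of these finitely many tuples. Then $g$ is definable and satisfies part 3. ▮

### 4.2 A Definable Schedule of Types

Fix $n\ge1$, and let
$$D=\{\bar x\in\mathsf N^n:x_l+1<x_{l+1}\text{ for }1\le l<n\}.$$
Let $\psi_0,\psi_1,\ldots$ be an effective list of all formulas $\psi(\bar x;\bar y)$ in which $\bar x$ has length $n$.

**Definition 4.2** A *type* is an ultrafilter $q$ on the definable subsets of $D$ that contains $\{\bar x\in D:x_1>m\}$ for every $m$. We put
$$q|\psi=\{\bar y:D\cap\psi(\cdot\,;\bar y)\in q\}.$$

**Lemma 4.3** *There are types $q_j$, for $j\in\mathsf N^{n+1}$, with these properties.*

1. *From $\psi$ one can effectively find a formula defining $\{(j,\bar y):\bar y\in q_j|\psi\}$.*
2. *For every type $q$ and every $k$, there are infinitely many $j$ such that $q_j|\psi_l=q|\psi_l$ for all $l<k$.*

**Proof:** Finite intersections of members of a type are nonempty. Hence $q|\psi_k$ is a limit of sets $\psi_k(\bar c\,;\cdot)$. Apply Lemma 4.1.1 with the two groups of variables exchanged. It gives a definable family of sets $B_k(\bar u)$ that includes $q|\psi_k$ for every type $q$.

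Call $\bar u_0,\ldots,\bar u_k$ *consistent* if some type $q$ has $q|\psi_l=B_l(\bar u_l)$ for all $l\le k$. By the ultrafilter lemma, this holds iff for every $m$ there is $\bar c\in D$ with $c_1>m$ such that $\psi_l(\bar c\,;\cdot)$ and $B_l(\bar u_l)$ agree up to $m$ for all $l\le k$. So consistency is definable. Every consistent sequence, including the empty one, has a consistent extension.

Given $j=(\bar c,m)$, choose $\bar u_0,\bar u_1,\ldots$ in turn. Among the tuples $\bar u_k$ that keep the sequence consistent, take the least one for which $B_k(\bar u_k)$ agrees with $\psi_k(\bar c\,;\cdot)$ up to $m$. If there is none, take the least one that keeps the sequence consistent. By compactness these choices determine a type $q_j$. Each $\bar u_k$ is a definable function of $j$, effectively in $k$. This proves part 1.

Now fix $q$ and $k$. For $l<k$, let $\bar v_l$ be least with $B_l(\bar v_l)=q|\psi_l$. Only finitely many tuples precede $\bar v_l$. So if $m$ is large, none of them gives a set that agrees with $q|\psi_l$ up to $m$. For any such $m$, choose $\bar c$ so that $\psi_l(\bar c\,;\cdot)$ agrees with $q|\psi_l$ up to $m$ for all $l<k$. By induction on $l$, the choice made for $j=(\bar c,m)$ is $\bar u_l=\bar v_l$. This proves part 2. ▮

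Since $K$ is decidable, its definable unary functions can be listed effectively. Let $g_k(b)$ be the maximum of $b$ and of the values taken on $[0,b]$ by the first $k$ of them.

**Definition 4.4** A tuple $\bar c\in D$ is *$(k,b)$-close* to $q$ if $c_1>b+2$ and, for all $l<k$, the sets $\psi_l(\bar c\,;\cdot)$ and $q|\psi_l$ agree up to $g_k(b)$.

The tuples that are $(k,b)$-close to $q$ form a member of $q$. This set shrinks as $b$ grows, and it depends only on $k$, $b$ and the sets $q|\psi_l$ with $l<k$. Closeness to $q_j$ is decidable, uniformly in all the parameters.

**Definition 4.5** Let $I=\mathsf N^{n+1}\times\{0,1\}$. Order its members $(j,\beta)$ first by $j$ and then by $\beta$, and call this order $\prec$. Put $q_{(j,\beta)}=q_j$. A *realization* assigns to each $i\in I$ a tuple $F(i)$, called a *block*, and a number $k_i$, subject to the following.

1. The numbers $k_i$ are nondecreasing and unbounded.
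2. $F(i)$ is $(k_i,b_i)$-close to $q_i$. Here $b_i$ is the largest number occurring in an index $i'\preceq i$ or in a block $F(i')$ with $i'\prec i$.

The blocks $F(j,0),F(j,1)$ form a *pair*. The set $X_F$ consists of all entries of all blocks, together with the predecessor of the first entry of each pair.

Two consecutive numbers occur in $X_F$ exactly at the start of each pair.

## 5 Answering Queries about a Realization

### 5.1 First Order Queries

**Lemma 5.1** *Let $K$ be tame and first order. One algorithm, given a query over $K$ and an oracle for any realization, decides whether $X_F$ satisfies the query.*

**Proof:** Let $G(x)$ be the $\prec$-least $i$ with $x\le\max F(i)$. Give $F$ the value $\bar0$ outside $I$. *Terms* are built from variables, definable functions, and the coordinates of $F$ and $G$. A *basic formula* is a formula over $K$ with terms substituted for its free variables. Basic formulas are closed under Boolean operations, and the oracle lets us decide basic sentences. The set $X_F$ is first order definable from $F$. So it suffices to convert, using the oracle, an existential quantification of a basic formula into a basic formula.

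Introduce a variable for each subterm. The equation $G(x)=i$ can be expressed using the values of $F$ at $i$ and at its predecessor. Split into cases according to the order of the arguments of $F$, and identify equal ones. The result is a disjunction of formulas

$$(\exists i_1\prec\cdots\prec i_t\text{ in }I)\ \theta\bigl(i_1,\ldots,i_t,F(i_1),\ldots,F(i_t),\bar z\bigr),\tag{2}$$

where $\theta$ is over $K$ and has absorbed all the other existential quantifiers. We show by induction on $t$ that (2) is equivalent to a basic formula. This is clear for $t=0$.

Let $t>0$ and put $i=i_t$. Write $\theta$ as $\theta(\bar x,\bar w;\bar z)$. Here $\bar x$ stands for $F(i)$, and $\bar w$ stands for the $t$ indices and the earlier blocks. Thus $\bar w\le b_i$. Apply Lemma 4.1 to $\theta$, obtaining $\theta^*$, $f_l$, $\bar u_l$ and $g$. Regard $\theta^*$ as a formula in $\bar x$ with parameters $\bar w,\bar u$. Use the oracle to find $i^*$ such that $\theta^*$ is among the first $k_{i^*}$ formulas and $g$ is among the first $k_{i^*}$ functions. There are two cases.

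*Case 1: $i\prec i^*$, or $i=G(f_l(\bar z))$ for some $l$.* Then $i$ is one of finitely many tuples of terms in $\bar z$. Substitute each in turn. The block $F(i)$ also becomes a tuple of terms in $\bar z$.

*Case 2: Otherwise.* Let $l$ be largest with $G(f_l(\bar z))\prec i$. It exists because $f_1=0$. Then
$$f_l(\bar z)\le b_i<\max F(i)<f_{l+1}(\bar z).$$
By Lemma 4.1.2, $\theta(F(i),\bar w;\bar z)$ is equivalent to $\theta^*(F(i),\bar w;\bar u_l(\bar z))$. By Lemma 4.1.3, both $\bar w$ and $\bar u_l(\bar z)$ are at most $g_{k_i}(b_i)$. By closeness, the formula is therefore equivalent to

$$(\bar w,\bar u_l(\bar z))\in q_i|\theta^*.\tag{3}$$

By Lemma 4.3.1 this is a formula over $K$, and it does not mention $F(i)$. The conditions that describe this case and select $l$ only compare $i$ with $i^*$ and with the terms $G(f_1(\bar z)),\ldots,G(f_r(\bar z))$. Hence the quantifier on $i$ can be absorbed into a formula over $K$.

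In both cases, treat the new terms in $\bar z$ as further free variables. We obtain finitely many formulas of the form (2) with $t-1$ indices. Apply the induction hypothesis and substitute the terms back. ▮

### 5.2 Second Order Queries

We use the following facts [4, 15]. Every second order formula about an infinite word can be effectively converted to a Büchi automaton, or to a deterministic Muller automaton, and conversely. For a Muller automaton, let $h(u)$ record, for each starting state, the state reached on the finite word $u$ and the set of states visited. Then $h$ is a morphism into a finite monoid. For nonempty words $u_t$, the sequence $h(u_0),h(u_1),\ldots$ determines whether $u_0u_1\cdots$ is accepted.

**Lemma 5.2** *Lemma 5.1 also holds for tame $K=[S,<,P_1,\ldots,P_m]^2$.*

**Proof:** View $(P_1,\ldots,P_m,X_F)$ as an infinite word, and take $h$ as above for the given query. Cut the word after the last entry of each block. Let $\mu(i)$ be the image under $h$ of the piece that ends with $F(i)$.

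We first find a formula over $K$ that defines $\mu$. Let $i'$ be the predecessor of $i$. For each monoid element $v$, the statement $\mu(i)=v$ is a formula over $K$ in $F(i)$, $F(i')$ and $i$. The last two are at most $b_i$. So for large $i$, closeness and Lemma 4.3.1 turn it into a formula in $F(i')$ and $i$. Since $i$ is a definable function of $i'$, it is a formula in $F(i')$ and $i'$. A second use of closeness turns it into a formula in $i'$ alone. The oracle tells us how large $i$ must be, and it lets us compute the finitely many earlier values of $\mu$.

Let $\nu(t)$ be the product, in the order $\prec$, of all $\mu(j,\beta)$ with $\max j=t$. Then $\nu$ is definable too. To see this, note that if $\kappa(\bar y,x)$ is a definable function into a finite monoid, then so is $\prod_{x\le t}\kappa(\bar y,x)$, because set quantifiers can guess the partial products. Apply this $n+1$ times to the function that equals $\mu(j,0)\mu(j,1)$ when $\max j=t$ and the identity otherwise.

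For each $v$ in the image of the nonempty words, fix a nonempty word $w_v$ with $h(w_v)=v$. The query holds iff the automaton accepts $w_{\nu(0)}w_{\nu(1)}\cdots$. This is an $\omega$-regular condition on the definable sequence $\nu$. It is therefore a sentence over $K$, and we can decide it. ▮

### 5.3 $K$ Tame and First Order $\Rightarrow K\le_{\mathsf N}[S,<]^2$

If all blocks approximate the same type, then first order queries see only their order.

**Lemma 5.3** *Let $K$ be tame and first order. There is a computable sequence $e_0,e_1,\ldots$, with $e_{i+1}>e_i+2$, that has the following property. Put*
$$X_Y=\{e_i:i\in\mathsf N\}\cup\{e_i+1:i\in Y\}.$$
*From a query $\psi$ over $K$ one can compute a query $\chi$ over $[<]$ such that $\psi(X_Y)$ iff $\chi(Y)$, for all $Y\subseteq\mathsf N$. The same is true with $\{e_i:i\in Y\}$ in place of $X_Y$.*

**Proof:** Take $n=1$ and let $q$ be any one of the types $q_j$. Let $e_i$ be the least number that is $(i,b_i)$-close to $q$, where $b_0=0$ and $b_{i+1}=e_i$.

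We repeat the proof of Lemma 5.1 with the indices kept in a separate sort. The number sort carries $K$. The index sort is $(\mathsf N,<,Y)$ with numerals. The only functions between the sorts are $F(i)=e_i$ and $G$. Both sets in the statement are definable in this structure. A basic formula is now a Boolean combination of formulas over $K$ in number terms and formulas of $(\mathsf N,<,Y)$ in index terms. Formula (2) becomes
$$(\exists i_1<\cdots<i_t)\bigl[\theta(F(i_1),\ldots,F(i_t),\bar z)\wedge\chi(i_1,\ldots,i_t,\bar v)\bigr],$$
where $\chi$ belongs to the index sort.

Case 1 is unchanged. In Case 2 the tuple $\bar w$ contains no indices, and the type does not depend on $i$. Thus (3) does not mention $i$. The remaining conditions on $i$ are order comparisons with index terms, so the quantifier on $i$ is absorbed into $\chi$.

Every sentence is therefore effectively equivalent to a basic one. Its closed terms and its parts over $K$ can be evaluated without knowing $Y$. What remains is a query over $[<]$ about $Y$. ▮

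The last sentence of the lemma gives $K\le_{\mathsf N}[S,<]^2$ in the sense of [9].

## 6 $K$ Tame $\Rightarrow$ ($QEX[L]\subseteq QEX[K]$ iff $L\sqsubseteq K$)

**Lemma 6.1** *Let $K$ be tame. If some computable relation is definable in $L$ but not in $K$, then there is an $(L,K)$-code.*

**Proof:** Choose such a relation $R$ of least arity $n$. Fixing a variable, or setting $x_l=x_{l'}$ or $x_l=x_{l'}+1$, gives a computable relation of smaller arity that is definable in $L$, and hence in $K$. So the part of $R$ on which two entries are equal or adjacent is definable in $K$. The rest of $R$ splits into $n!$ parts according to the order of the entries, and one of them is not definable in $K$. After permuting variables we may assume $R\subseteq D$.

Consider the $K$-definable sets $A\subseteq D$ for which $R\cap A$ is $K$-definable. They form a proper ideal. By the minimality of $n$, this ideal contains each set $\{\bar x\in D:x_1\le m\}$. Let $q$ be an ultrafilter disjoint from the ideal. Then $q$ is a type, and

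$$\text{every member of }q\text{ meets both }R\text{ and }D-R.\tag{4}$$

The type $q$ need not be computable. We use it only to show that a search ends.

A pair of blocks *spells 1* if only its first block is in $R$, and *spells 0* if only its second block is. Otherwise it is *blank*. Given $Z$, we build a realization.

CONSTRUCTION

*Stage $s$:* Pairs have been chosen for all $j$ in a finite initial segment of $\mathsf N^{n+1}$, which is empty if $s=0$. Search for a longer initial segment, and blocks for its new indices, such that

1. each new block $F(i)$ is $(s,b_i)$-close to $q_i$,
2. each new pair except the last is blank, and
3. the last pair spells $Z(s)$.

Take the first solution found, and put $k_i=s$ for the new indices.

END OF CONSTRUCTION

The three conditions are decidable. We show that they can be met. By Lemma 4.3.2 there is an unused $j^*$ with $q_{j^*}|\psi_l=q|\psi_l$ for all $l<s$.

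Each unused $j$ before $j^*$ can in turn be given a blank pair. Choose three tuples in succession, each $(s,b)$-close to $q_j$, where $b$ exceeds $b_{(j,0)}$ and all entries of the tuples already chosen. Two of the three are both in $R$ or both outside it. Use those two.

At $j^*$, the tuples that are $(s,b)$-close to $q_{j^*}$ are those that are $(s,b)$-close to $q$. They form a member of $q$. By (4), each of the two blocks can be chosen inside or outside $R$, as required.

So we obtain a realization that is computable uniformly from $Z$. Put $\Phi(Z)=X_F$. The simulation condition follows from Lemmas 5.1 and 5.2.

If $x,x+1\in X_F$, then the $2n$ elements of $X_F$ that follow $x$ are the entries of a pair, and every pair arises in this way. Hence formulas over $L$ express that $x$ starts a pair spelling 0, or spelling 1. The nonblank pairs spell $Z$. Using $<$, we can say that infinitely often $e+2$ successive nonblank pairs spell $10^e1$. This is $\rho_e$. ▮

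A second order language may also gain from its set quantifiers, even when it defines no new relation.

**Lemma 6.2** *If $K$ is tame and first order, and $L$ is second order, then there is an $(L,K)$-code.*

**Proof:** The language $[<]$ is tame by Lemma 7.2. It does not define EVEN, since its definable subsets of $\mathsf N$ are finite or cofinite. So Lemma 6.1 gives a $([<,\mathrm{EVEN}],[<])$-code $\Phi_0$. Put $\Phi(Z)=X_{\Phi_0(Z)}$, in the notation of Lemma 5.3. That lemma gives the simulation condition.

The numbers $e_i$ are the members of $X_Y$ whose predecessor is not in $X_Y$. We have $i\in Y$ iff $e_i+1\in X_Y$. A set quantifier picks out the $e_i$ with $i$ even. Hence every query over $[<,\mathrm{EVEN}]$ about $Y$ translates into a query over $L$ about $X_Y$. This gives the reading condition. ▮

**Theorem 6.3** *Let $K$ be tame and let $L$ be any query language. The following are equivalent.*

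1. *$L\sqsubseteq K$.*
2. *Every query over $L$ is equivalent to a query over $K$.*
3. *$QEX[L]\subseteq QEX[K]$.*
4. *$QEX_0[L]\subseteq\bigcup_{a,d}[1,d]QBC^a[K]$.*

**Proof:** If 1 holds, substituting definitions translates queries effectively. This gives 2 and 3, and 3 clearly implies 4.

If 1 fails, then Lemma 6.1 or Lemma 6.2 gives an $(L,K)$-code. By Theorem 3.1, statement 4 fails. Statement 2 fails as well. By the simulation condition, the answer to a query over $K$ about $\Phi(Z)$ is determined by a finite prefix of $Z$. The answer to $\rho_0$ is not. ▮

**Note 6.4** The theorem also holds for learning functions, the original setting of [12]. Substitution still translates queries. The separating class consists of 0-1 valued functions, and queries about these can be rewritten as queries about sets.

## 7 $[S,<,P_1,\ldots,P_m]^2$ and $[+,<,b^x]$ Have Finite Rank

**Lemma 7.1**

1. *Passing to a subfamily or a continuous image does not increase rank. The rank of a finite union is the largest rank of its parts.*
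2. *Boolean combinations of formulas of finite rank have finite rank.*
3. *Let $\{A_{\bar z}\}$ be a family, and let $\eta(\bar z)$ be an integer valued function. Suppose each subfamily $\{A_{\bar z}:\eta(\bar z)=c\}$ has rank at most $r$. Suppose the set $\mathcal G$ of limits of sequences $A_{\bar z}$ with $|\eta(\bar z)|\to\infty$ has rank at most $r'$. Then the family has rank at most $r+r'$.*

**Proof:** For compact $\mathcal F,\mathcal H$ and continuous $\pi$, induction on $p$ gives the standard relations
$$\pi(\mathcal F)^p\subseteq\pi(\mathcal F^p),\qquad(\mathcal F\cup\mathcal H)^p=\mathcal F^p\cup\mathcal H^p,\qquad(\mathcal F\times\mathcal H)^p\subseteq\bigcup_{l\le p}\mathcal F^l\times\mathcal H^{p-l}.$$
Boolean operations are continuous, so parts 1 and 2 follow.

In part 3, let $\mathcal F$ be the closure of the family. A point outside the closed set $\mathcal G$ has a neighborhood that meets only finitely many of the subfamilies. It is therefore not in $\mathcal F^r$. Hence $\mathcal F^r\subseteq\mathcal G$. ▮

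**Lemma 7.2** *For unary $P_1,\ldots,P_m$, the language $[S,<,P_1,\ldots,P_m]^2$ has finite rank. Hence so does its first order version.*

**Proof:** We use induction on the length of $\bar z$ in $\phi(\bar x;\bar z)$. Length 0 is trivial. By taking a finite union, we may restrict to tuples in which $z_1$ is a smallest entry. Apply Lemma 7.1.3 with $\eta(\bar z)=z_1$.

The subfamily with $z_1=c$ lies in a continuous image of the family of $\phi(\bar x,z_1;z_2,\ldots)$. Its rank is therefore bounded independently of $c$.

Take a Büchi automaton for $\phi$, with state set $Q$. Suppose $\bar x\le t<z_1$. The positions up to $t$ of the input do not depend on $\bar z$, and the later positions do not depend on $\bar x$. So the restriction of $\phi(\cdot\,;\bar z)$ to tuples $\bar x\le t$ is determined by the set of states from which the later part is accepted. For each $t$ there are at most $2^{|Q|}$ such restrictions. Hence $\mathcal G$ is finite. ▮

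For the arithmetic languages we use a normal form. A *jump* of $\lambda:\mathsf Z\to\mathsf N$ is a point $y$ with $\lambda(y)\ne\lambda(y+1)$. Call $\lambda$ a *step function* if, for each $d$, only finitely many pairs of distinct jumps are within distance $d$. A *step formula* is a Boolean combination of inequalities and congruences with fixed moduli between terms built from variables, integers, $+$, $-$ and step functions.

The next lemma is a form of Semenov's quantifier elimination [16]. We prove it in the form that we need.

**Lemma 7.3** *Let $f(x)=b^x$ or $f(x)=x!$. Every formula over $[+,<,f]$ without set variables is equivalent to a step formula, and $[+,<,f]$ is decidable.*

**Proof:** Let $\ell(y)$ be the largest $i$ with $f(i)\le|y|$, and put $\ell(0)=0$. For $c\in\mathsf Z$ let $\lambda_c(y)=f(\max(0,\ell(y)+c))$. These are computable step functions, and we use no others.

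As in Lemma 5.1, naming subterms reduces both atomic formulas and the elimination of an existential quantifier to formulas
$$(\exists i_1<\cdots<i_t)\ \theta\bigl(i_1,\ldots,i_t,f(i_1),\ldots,f(i_t),\bar z\bigr)$$
with $\theta$ over $[+,<]$. By Presburger's theorem we may take $\theta$ to be a Boolean combination of linear inequalities and congruences. We use induction on $t$, the case $t=0$ being done. Put $i=i_t$, and let $C$ be a large constant computed from the coefficients of $\theta$.

The cases $i<C$ are handled by substitution. For $f(x)=b^x$, so are the cases $i=i_{t-1}+c$ with $c<C$, since then $f(i)=b^cf(i_{t-1})$. In what remains, write each inequality involving $f(i)$ as
$$\alpha f(i)+p\ge s(\bar z),$$
where $\alpha$ is a nonzero integer, $s$ is affine, and $p$ is linear in the indices and the earlier values of $f$. For $C$ large we have $|p|\le f(i)/2$. Recall also that $f(j+1)\ge2f(j)$ for $j\ge1$. There are three possibilities.

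- If $i=\ell(s)+c$ with $|c|\le C$, substitute $\ell(s)+c$ for $i$ and $\lambda_c(s)$ for $f(i)$, keeping the conditions on $i$.
- If $i>\ell(s)+C$, the inequality holds iff $\alpha>0$.
- If $i<\ell(s)-C$, it holds iff $s<0$.

The residue of $f(i)$ modulo a fixed number is ultimately periodic in $i$. So when no substitution applies, $f(i)$ disappears from both inequalities and congruences, and Presburger's theorem eliminates $i$. In every case, treat the new terms in $\bar z$ as free variables and apply the induction hypothesis. The procedure is effective. ▮

**Lemma 7.4** *Every step formula has finite rank.*

**Proof:** We may let the variables range over $\mathsf Z$. We use induction on the number of occurrences of step functions. If there are none, then a congruence gives a finite family. An inequality gives a subfamily of a continuous image of the family of rays in $\mathsf Z$, which has rank 2. Now use Lemma 7.1.2.

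Otherwise choose an innermost occurrence $\lambda(s(\bar x)+\eta(\bar z))$, with $s$ and $\eta$ affine. We may assume that $\lambda$ is not constant. Let $\psi(\bar x,v,\bar z)$ result from replacing this occurrence by a variable $v$. We apply Lemma 7.1.3.

The subfamily with $\eta(\bar z)=c$ lies in the image of the family of $\psi(\bar x,v;\bar z)$ under the continuous map
$$A\mapsto\{\bar x:(\bar x,\lambda(s(\bar x)+c))\in A\}.$$
Its rank is bounded independently of $c$.

Let $p$ be a jump of $\lambda$ nearest to $\eta(\bar z)$. Fix $\bar x$ and put $y=s(\bar x)+\eta(\bar z)$. If another jump lies between $y$ and $p$, then both jumps are within $|s(\bar x)|$ of $\eta(\bar z)$. This is impossible when $|\eta(\bar z)|$ is large. In that case $\lambda(y)=\lambda(p)$ if $y\le p$, and $\lambda(y)=\lambda(p+1)$ otherwise. Hence $\mathcal G$ lies in the closure of the family given by
$$[s(\bar x)+\eta(\bar z)\le p\wedge\psi(\bar x,v_0,\bar z)]\ \vee\ [s(\bar x)+\eta(\bar z)>p\wedge\psi(\bar x,v_1,\bar z)]$$
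with parameters $\bar z,p,v_0,v_1$. This has finite rank by induction and Lemma 7.1.2. ▮

**Theorem 7.5** *The following languages are tame.*

1. *Every decidable $[S,<,P_1,\ldots,P_m]$ or $[S,<,P_1,\ldots,P_m]^2$ with unary $P_l$. Examples are $[S,<]^2$, $[S,<,\mathrm{POW}_2,\mathrm{POW}_3]^2$, and $[S,<,P]^2$ for $P\in\{\mathrm{POW}_b,\mathrm{POLY}_b,\mathrm{FAC}\}$.*
2. *Every $K\sqsubseteq[+,<,b^x]$ and every $K\sqsubseteq[+,<,x!]$. Examples are $[+,<]$, $[+,<,\mathrm{POW}_b]$ and $[+,<,\mathrm{FAC}]$.*

**Proof:** Part 1 follows from Lemma 7.2. The examples are decidable by [4], [2] and [7] respectively. Part 2 follows from Lemmas 7.3 and 7.4. ▮

## 8 $K=[+,<,V_b]$

A relation is *$b$-recognizable* if the base $b$ representations of its tuples form a regular language. By the Büchi–Bruyère theorem, this holds iff it is definable in $[+,<,V_b]$ (see [3]). This language is decidable. It is not tame, because it defines the family of all finite subsets of $\mathrm{POW}_b$, whose closure has no isolated points.

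**Theorem 8.1** *The four statements of Theorem 6.3 are equivalent when $K=[+,<,V_b]$ and addition is definable in $L$.*

**Proof:** As before, it suffices to build an $(L,K)$-code when $L\not\sqsubseteq K$. Some computable $R\subseteq\mathsf N^n$ is then definable in $L$ and not in $K$. (If $L$ is second order, take the graph of multiplication, which is definable in $[+,<]^2$.)

Let $\Gamma=\{0,\ldots,b-1\}^{2n}$. A word $w\in\Gamma^+$, read from the least significant digit, represents numbers $y_1,\ldots,y_{2n}$. Group them into two $n$-tuples $\bar y,\bar y'$. Let $B_m$ be the set of $w$ such that
$$(\forall\bar x<b^m)\,[R(b^m\bar y+\bar x)\Leftrightarrow R(b^m\bar y'+\bar x)].$$
The sets $B_m$ are uniformly computable. None is regular. Otherwise the displayed equivalence relation on $\bar y,\bar y'$ would be definable in $K$. It has finitely many classes, and $R$ is a finite union of sets $b^mE+\bar x$ with $E$ a class. So $R$ would be definable.

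*The sets.* Put $C=2n+2$. We build an infinite word $\alpha$ over $\Gamma\cup\{\#\}$. Its maximal factors over $\Gamma$ are called *windows*, and each is preceded by at least $C$ letters $\#$. A window $w$ in positions $m,\ldots,m'-1$ has *value* 1 if $w\in B_m$, and value 0 otherwise. It contributes to the set $\Phi(Z)$ the numbers
$$b^m,\qquad b^{m'},\qquad(l+1)b^{m'}+b^my_l\quad(1\le l\le2n).$$
These increase, are multiples of $b^2$, and lie below the contributions of the next window.

Windows are grouped into consecutive pairs, and the first window of each pair also contributes $b^m+1$. A pair is *blank* if its two values agree. Otherwise it *spells* its first value. Using $+$, $<$ and $R$, formulas over $L$ can find the pairs and their values. So the reading condition will hold if the nonblank pairs spell $Z$.

Write $w\sim_sw'$ if $|w|\equiv|w'|\pmod{s!}$ and no morphism into a monoid of size at most $s$ separates $w$ from $w'$. This is an effectively given congruence with finitely many classes, all regular. An *$s$-cell* for $w$ is a word $\#^pw\#^{p'}$ such that $p,p'\ge s+C$ and $s!$ divides both $p$ and $|w|+p'$. An *$s$-pair* for $w$ consists of two $s$-cells for words that are $\sim_s$-equivalent to $w$.

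CONSTRUCTION

*Stage $s$:* For each list of at most $s$ words in $\Gamma^+$ of length at most $s$, append blank $s$-pairs for the words of the list, in order. Then append an $s$-pair that spells $Z(s)$. Find each pair by search.

END OF CONSTRUCTION

A blank $s$-pair for $w$ always exists. Among three successive $s$-cells for $w$, two have the same value, and the other can be turned into padding.

For the last pair, let $t$ be the current length of $\alpha$. For every $m$, some $\sim_s$-class meets both $B_m$ and $\Gamma^+-B_m$, since $B_m$ is not regular. One class does so for infinitely many $m\equiv t\pmod{s!}$. Place two windows from this class at two such positions, sufficiently far out and far apart. Their values can be chosen freely.

*The simulation condition.* Represent numbers by the sets of positions of their digits, as in [9, Sections 6 and 7]. Addition, $V_b$ and membership in $\Phi(Z)$ are then second order definable in $\alpha$. So a query over $K$ becomes a deterministic Muller automaton reading $\alpha$. Let $h$ be its morphism from Section 5.2, and let $s_0$ be the size of the monoid.

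For $p\ge s_0$, the element $h(\#)^p$ depends only on $p$ modulo $s_0!$. So for $s\ge s_0$, the image of an $s$-pair for $w$ depends only on the $\sim_{s_0}$-class of $w$. We can compute the finite set $\Delta$ of these images. From stage $s_0$ on, the images of the successive pairs lie in $\Delta$, and every finite sequence over $\Delta$ occurs infinitely often.

We finish with the usual argument for such sequences (see [2]). Consider the graph of the action of $\Delta$ on the states. Some finite sequence drives every state into a strongly connected component with no exit. Simulate the run, using $Z$, until it is in such a component $U$ at the end of a pair in a stage $s\ge s_0$. Some finite sequence traverses every edge of $U$ from every starting state in $U$. Hence every edge of $U$ is used infinitely often. Since $h$ records the states visited along each edge, we now know which states recur, and so whether $\alpha$ is accepted. ▮

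## 9 Corollaries

**Corollary 9.1** *Let $R$ be a computable relation and let $P$ be a computable set.*

1. *$QEX[+,<,R]=QEX[+,<]$ iff $R$ is semilinear.*
2. *$QEX[+,<,V_b,R]=QEX[+,<,V_b]$ iff $R$ is $b$-recognizable.*
3. *$QEX[S,<,P]^2=QEX[S,<]^2$ iff $P$ is ultimately periodic.*

**Proof:** These conditions characterize definability in the three smaller languages [13, 3, 4]. Apply Theorems 6.3, 7.5 and 8.1. ▮

**Corollary 9.2** *Let $a,b\ge2$. Then $QEX[+,<,\mathrm{POW}_a]$ and $QEX[+,<,\mathrm{POW}_b]$ are equal if $a^p=b^q$ for some $p,q\ge1$, and are incomparable otherwise.*

**Proof:** Suppose $a^p=b^q$. The powers of $b^q$ are the powers of $b$ congruent to 1 modulo $b^q-1$. Multiplying them by $1,a,\ldots,a^{p-1}$ gives $\mathrm{POW}_a$. By symmetry, each predicate is definable from the other.

Otherwise, Cobham's theorem [6] says that a set recognizable in both bases is ultimately periodic. So $\mathrm{POW}_a$ is not $b$-recognizable, and hence is not definable in $[+,<,\mathrm{POW}_b]$. The other direction is symmetric. Apply Theorem 6.3. ▮

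**Corollary 9.3** *Let $b\ge2$.*

1. *$QEX[S,<]\subset QEX[+,<]\subset QEX[+,<,\mathrm{POW}_b]$, and both inclusions are proper.*
2. *$QEX[+,<,b^x]$ and $QEX[+,<,V_b]$ are incomparable. Hence both properly contain $QEX[+,<,\mathrm{POW}_b]$.*
3. *If $K$ is tame and second order, and $L$ is tame, first order and defines addition, then $QEX[K]$ and $QEX[L]$ are incomparable.*

**Proof:** For 1, EVEN is not definable in $[S,<]$, and $\mathrm{POW}_b$ is not semilinear. For 2, $V_b$ is not definable in $[+,<,b^x]$, because that language has finite rank. The function $b^x$ is not $b$-recognizable, because by pumping a recognizable function grows at most linearly. For 3, $K\not\sqsubseteq L$ by definition, and $L\not\sqsubseteq K$ because $[+,<]^2$ is undecidable. Apply Theorems 6.3 and 8.1. ▮

Gasarch and Lee [10] transfer separations between passive inference types to query inference in a fixed language. The next corollary lets both parameters vary. It shows that neither can make up for the other.

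**Corollary 9.4** *Let $K$ be tame, and let $\mathcal I,\mathcal J$ belong to the chain $EX_0\subset EX_1\subset\cdots\subset EX\subset BC$. Then $Q\mathcal I[L]\subseteq Q\mathcal J[K]$ iff $\mathcal I\subseteq\mathcal J$ and $L\sqsubseteq K$.*

**Proof:** The chain is strict [5], and the direction from right to left is immediate. Assume the inclusion on the left. Theorem 6.3 gives $L\sqsubseteq K$.

Since $K$ is decidable, it does not define both $+$ and $\times$. So Lemma 6.1 gives a $([+,\times,<],K)$-code $\Phi$. In that construction $Z$ and $\Phi(Z)$ are uniformly computable from each other. If $\mathcal C\in\mathcal I$, then
$$\Phi(\mathcal C)\in\mathcal I\subseteq Q\mathcal I[L]\subseteq Q\mathcal J[K].$$
A passive machine reading $Z$ can simulate the QIM for $\Phi(\mathcal C)$ and translate its guesses. Hence $\mathcal C\in\mathcal J$. ▮

In [9], a language is called *QCD* if from each query $\psi$ one can compute one of $\psi,\neg\psi$ that has uncountably many solutions.

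**Corollary 9.5** *If $K$ is tame, then $COMP\notin[1,d]QBC^a[K]$ for all $a,d$, and $K$ is QCD.*

**Proof:** Take $\Phi$ as in the last proof. Theorem 3.1 gives the first claim. For the second, compute the truth value of $\psi$ on $\Phi(0^\omega)$. The computation reads finitely many bits, so by (1) uncountably many sets share this value. ▮

In particular $[S,<,\mathrm{POW}_2,\mathrm{POW}_3]^2$ is QCD, which answers the closing question of [9]. This special case rests on the decidability theorem of [2]. It can also be obtained from [2] and the elimination of cardinality quantifiers in [14].

**Note 9.6** Decidability cannot be dropped from Theorem 6.3. Let $h_0,h_1,\ldots$ be a computable enumeration of the halting problem, and let $P$ have characteristic sequence $10^{h_0}10^{h_1}\cdots$. Then $P$ is computable, and $[<,P]$ has finite rank by Lemma 7.2. A QIM over $[<,P]$ can solve the halting problem by asking whether $10^e1$ occurs in $P$. It can therefore learn $COMP$, by guessing the least program consistent with the data seen so far. Thus $QEX[+,\times,<]=QEX[<,P]$. But $[+,\times,<]\not\sqsubseteq[<,P]$, since the former does not have finite rank.

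## 10 Open Questions

Does Theorem 8.1 need the assumption that $L$ defines addition? In particular, is $QEX[S,<]^2\subseteq QEX[+,<,V_2]$? Does Theorem 6.3 hold for every decidable first order language containing $<$ whose definable families have finite VC dimension?
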